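# THE WORST-CASE CONVERGENCE THRESHOLD OF ASYNCHRONOUS GRADIENT ALGORITHMS FOR WEAKLY COUPLED MULTICOMMODITY NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For one commodity, El Baz proved that the dual gradient algorithm for convex network flow, started from zero prices, converges under total asynchronism. We determine how far this extends to several commodities. Assume that the curvature of each conjugate arc cost lies between $1-\varepsilon$ and $1+\varepsilon$ times an arc weight, with $0<\varepsilon\le 1/2$, and let $\rho$ be the Jacobi spectral radius of the weighted network. We prove convergence, with explicit stepsizes independent of the delays, whenever $\varepsilon^2<1-\rho$. Over all weighted networks and all numbers of commodities this threshold is exact: beyond it, there are problems for which no fixed stepsizes below twice those of El Baz guarantee convergence. Up to an absolute factor, it is also the threshold of every individual network with unit weights, already for two commodities and quadratic costs.

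**Key words.** multicommodity network flow, asynchronous iterative methods, gradient methods, lower bounds.

## 1. INTRODUCTION

In a totally asynchronous iteration, processors work at unrelated speeds with data whose age has no prescribed bound. Chazan and Miranker [5] characterized convergence for linear iterations with scalar components. For nonlinear iterations there are two main sufficient conditions: contraction in a weighted maximum norm and isotonicity (see [1], [2], [4], [7], and the survey [9]). Recent results on totally asynchronous optimization, such as [12] and [15], rest on contraction. The classical results on network flow rest on isotonicity. Bertsekas and El Baz [3] used it for relaxation, and El Baz [6] used it for the dual gradient algorithm with strongly convex costs, on any network. Bounded delays are treated in [14].

These network flow results concern one commodity. When several commodities interact through the arc costs, prices are vectors and isotonicity is lost. Let $\varepsilon$ be the relative deviation of the conjugate arc costs from isotropic quadratics, and let $\rho$ be the Jacobi radius of the network; both are defined in Section 2. Block diagonal dominance gives convergence if $(1+\varepsilon)\rho<1-\varepsilon$, which requires $\varepsilon$ to be of order $1-\rho$. Without such a condition, convergence is known when the stepsize is small relative to a bound on the delays [4, Section 7.5]. For quadratic costs the iteration is a form of matrix-weighted consensus, which has been studied under random updates without delays [13].

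We show that, for $0<\varepsilon\le1/2$, the coupling that can be tolerated is $\sqrt{1-\rho}$, in the following sense.

- If $\varepsilon<\sqrt{1-\rho}$, explicit stepsizes give convergence for all schedules, all starting points and any number of commodities (Theorem 3.1).
- If $\varepsilon\ge C\sqrt{1-\rho}$, with $C$ an absolute constant, then on every network with unit weights there are quadratic two-commodity costs for which the prices can diverge (Theorem 4.2).
- If the weighted network and the number of commodities may be chosen, convergence can fail as soon as $\varepsilon>\sqrt{1-\rho}$. At most one arc cost is nonquadratic (Theorem 5.1).

The examples keep the other features of [6]: a single destination, nonnegative traffic inputs, costs that are minimal at zero flow, and zero initial prices. Each example serves for all fixed stepsizes below twice those of [6]. The schedules are periodic, with a period depending on the stepsizes. As the model of [6] allows, they read old prices out of order.

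Section 2 describes the problems and algorithms. Section 3 proves convergence. Sections 4 and 5 contain the two constructions, and Section 6 concludes.

## 2. THE CLASS OF MULTICOMMODITY NETWORK FLOW PROBLEMS

Let $G=(N,A)$ be a connected directed graph without loops and with at most one arc between any two nodes. Let $d$ be the destination and $N'=N-\{d\}$. There are $K$ commodities, so the flows $f_{ij}$ and the traffic inputs $b_i$ belong to $R^K$. The Euclidean norm is written $|\cdot|$. The problem is
$$\min\sum_{(i,j)\in A}c_{ij}(f_{ij})\quad\text{subject to}\quad\sum_{(i,j)\in A}f_{ij}-\sum_{(j,i)\in A}f_{ji}=b_i,\quad i\in N'.$$
The costs $c_{ij}$ are closed convex functions with conjugates $c^*_{ij}$. Fix $0<\varepsilon\le1/2$ and arc weights $w_{ij}>0$. We assume:

(a) the functions $c^*_{ij}-\frac{1-\varepsilon}{2}w_{ij}|\cdot|^2$ and $\frac{1+\varepsilon}{2}w_{ij}|\cdot|^2-c^*_{ij}$ are real valued and convex;

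(b) each $c_{ij}$ is minimal at $0$, and $b_i\ge0$ for $i\in N'$.

Assumption (a) implies that $t\mapsto\nabla c^*_{ij}(t)-w_{ij}t$ is Lipschitz with constant $\varepsilon w_{ij}$.

Put $w_{ji}=w_{ij}$, let $w_{ij}=0$ for nonadjacent nodes, and let $w_i=\sum_{j\in N}w_{ij}$. The *Jacobi radius* $\rho(G)<1$ is the spectral radius of the matrix $(w_{ij}/w_i)_{i,j\in N'}$.

With $p_d=0$, the dual functional
$$q(p)=\sum_{(i,j)\in A}c^*_{ij}(p_i-p_j)-\sum_{i\in N'}b_i\cdot p_i$$
is strongly convex. Let $p^*$ be its minimizer. The gradient mapping has components $F_i(p)=p_i-\gamma_i\nabla_iq(p)$, and the asynchronous gradient algorithm is
$$p_i(k+1)=F_i\big((p_j(\tau^i_j(k)))_j\big)\ \text{ if }k\in T^i,\qquad p_i(k+1)=p_i(k)\ \text{ otherwise}.\tag{1}$$
A *schedule* consists of infinite sets $T^i$ and of times $0\le\tau^i_j(k)\le k$ that tend to infinity with $k$. We call the stepsizes *admissible* if
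$$0<\gamma_i<\frac{2}{(1+\varepsilon)w_i},\qquad i\in N'.$$
With the curvature bounds in (a), the largest stepsizes of [6], those of its scaled algorithm, are $\gamma_i=1/((1+\varepsilon)w_i)$.

We work with the error $x=p^*-p$. It follows the algorithm (1) for the functional
$$Q(x)=\sum_{(i,j)\in A}\Phi_{ij}(x_i-x_j),\qquad \Phi_{ij}(z)=c^*_{ij}(t^*_{ij}-z)+\nabla c^*_{ij}(t^*_{ij})\cdot z,$$
where $t^*_{ij}=p^*_i-p^*_j$. The functions $\Phi_{ij}$ satisfy the bounds in (a), and $\nabla\Phi_{ij}(0)=0$.

Conversely, take any such functions $\Phi_{ij}$ and any $b\ge0$. Define $p^*$ and the costs by
$$\nabla Q(p^*)=b,\qquad c^*_{ij}(t)=\Phi_{ij}(t^*_{ij}-t)+\nabla\Phi_{ij}(t^*_{ij})\cdot t.\tag{2}$$
Then $\nabla c^*_{ij}(0)=0$ and $\nabla q(p)=-\nabla Q(p^*-p)$, so we obtain a problem satisfying (a) and (b). Our examples will be specified by $\Phi$ and $b$. Zero initial prices correspond to $x(0)=p^*$.

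An arc is *quadratic* if $\Phi_{ij}(z)=\frac12z\cdot W_{ij}z$, where $W_{ij}=W_{ji}$ is a symmetric matrix. Its cost is then $\frac12f\cdot W_{ij}^{-1}f$, up to a constant.

## 3. CONVERGENCE OF ASYNCHRONOUS GRADIENT ALGORITHMS

**THEOREM 3.1.** Let (a) hold, let $\rho=\rho(G)$, and suppose that $\varepsilon^2<1-\rho$. If
$$0<\gamma_iw_i<\frac{1-\rho-\varepsilon^2}{(1-\rho)(1-\varepsilon^2)},\qquad i\in N',\tag{3}$$
then (1) converges to $p^*$ for every schedule and every starting point.

*Proof.* Let $0<t<1$, and let $x,y,e\in R^K$ satisfy $|e|\le\varepsilon|x-y|$. The identity
$$|(1-t)x+ty|^2+t(1-t)|x-y|^2=(1-t)|x|^2+t|y|^2$$
and the Cauchy–Schwarz inequality give
$$|(1-t)x+ty+te|^2\le\Big(1+\frac{t\varepsilon^2}{1-t}\Big)\big((1-t)|x|^2+t|y|^2\big).\tag{4}$$

Put $t_i=\gamma_iw_i$, which is less than $1$ by (3). By (a), the error after an update of node $i$ is
$$x_i'=\sum_j\frac{w_{ij}}{w_i}\big((1-t_i)x_i+t_ix_j+t_ie_{ij}\big),\qquad|e_{ij}|\le\varepsilon|x_i-x_j|.$$

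Take a Perron vector on each component of $G-d$. This gives numbers $h_i>0$, $i\in N'$, such that $\sum_jw_{ij}h_j\le\rho w_ih_i$, where $h_d=0$. Let $\|x\|_h^2=\max_{i\in N'}|x_i|^2/h_i$. From (4) and the convexity of $|\cdot|^2$,
$$\frac{|x_i'|^2}{h_i}\le\Big(1+\frac{t_i\varepsilon^2}{1-t_i}\Big)\big(1-t_i(1-\rho)\big)\|x\|_h^2 .$$
The factor on the right is less than $1$ exactly when (3) holds.

Hence $\|F(p)-p^*\|_h\le\kappa\|p-p^*\|_h$ for some $\kappa<1$ and all $p$. Such an inequality in a weighted block maximum norm implies that every totally asynchronous iteration converges to $p^*$ (see [7] and [4, Sections 6.2 and 6.3]).

Q.E.D.

The stepsizes $1/((1+\varepsilon)w_i)$ satisfy (3) when $\varepsilon<1-\rho$. The stepsizes $1/(2w_i)$ satisfy it in the much larger range $\varepsilon^2<(1-\rho)/(1+\rho)$.

## 4. DIVERGENCE WITH TWO COMMODITIES

### 4.1. Periodic schedules

Fix admissible stepsizes and an integer $M$. Our schedules update one node at a time, and a node always uses its own current price. They are made of two operations.

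A *run* of node $i$ consists of $M$ updates of $i$, using one fixed stored value of each neighbor. Each update is a contraction in $x_i$. As $M\to\infty$, the result tends to the minimizer of $Q$ in $x_i$, and this minimizer is a Lipschitz function of the stored values.

A *reset* consists of $M$ sweeps through $N'$ using current values. A sweep is a continuous map that strictly decreases $Q$ unless $x=0$. The result therefore tends to $0$ as $M\to\infty$, uniformly on bounded sets.

A *cycle* is a reset followed by a fixed finite list of runs. These runs read values held at the start of the cycle, at the end of its reset, or at the end of one of its earlier runs. A cycle defines a map $\Psi_M$ on the errors. As $M\to\infty$, $\Psi_M$ converges uniformly on bounded sets to the *ideal map* $\Psi$, in which the reset produces $0$ and every run minimizes exactly. Repeating a cycle gives a periodic schedule with bounded delays.

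If all arcs at $i$ are quadratic, put $D_i=\sum_jW_{ij}$ and $J_{ij}=D_i^{-1}W_{ij}$. An ideal run of $i$ then computes $\sum_jJ_{ij}x_j$. For a walk $\omega=(i_0,\dots,i_n)$ through such nodes, with arc directions ignored, put
$$J_\omega=J_{i_0i_1}\cdots J_{i_{n-1}i_n}.$$

Let $\Omega$ be a set of such walks of length $n$ in $N'$. Suppose that, for each $\omega\in\Omega$, a value $z_\omega$ of its last node has been stored. Ideal runs can then leave each node $i$ holding
$$\sum_{\omega\in\Omega\text{ starting at }i}J_\omega z_\omega .\tag{5}$$
To do this, treat the proper initial segments of the walks in order of decreasing length, ending with all segments of length zero. For each segment, run its last node. It reads the values obtained for the one-step extensions of the segment, and the reset value $0$ from its other neighbors.

When $z_\omega=x_{i_n}$, we write $(T_\Omega x)_i$ for (5).

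The next lemma combines familiar ideas: the selection of stored values in [5], expansion in walks as in [11], and the passage from norm to spectral radius for a family of matrices closed under transposition (see [10]).

**LEMMA 4.1.** Suppose that all arcs are quadratic and that some $T_\Omega$ has operator norm greater than $1$ for the norm $\|x\|_D^2=\sum_ix_i\cdot D_ix_i$. Then there is $b\ge0$ such that, for all admissible stepsizes, some periodic schedule started from $p=0$ gives unbounded prices.

*Proof.* If $\omega$ goes from $i$ to $j$ and $\bar\omega$ is its reversal, then $D_iJ_\omega=(D_jJ_{\bar\omega})^T$. The adjoint $T_\Omega^*$ is therefore the operator associated with the reversed walks. Applying (5) twice gives a cycle with $\Psi=T_\Omega^*T_\Omega$. This map is self-adjoint, and its largest eigenvalue exceeds $1$.

The map $b\mapsto p^*$ is a linear bijection. We can thus choose $b>0$ such that $p^*$ has a nonzero component in the corresponding eigenspace.

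For any admissible stepsizes, the linear maps $\Psi_M$ tend to $\Psi$. For large $M$, the spectral projector of $\Psi_M$ for the eigenvalues near the largest eigenvalue of $\Psi$ does not annihilate $p^*$. Hence $\Psi_M^kp^*$ grows geometrically with $k$.

Q.E.D.

### 4.2. A lower bound on every network

**THEOREM 4.2.** There is an absolute constant $C$ with the following property. Let $G$ be any network with unit weights, and let $C\sqrt{1-\rho(G)}\le\varepsilon\le1/2$. Then there is a two-commodity problem on $G$ with quadratic costs, satisfying (a) and (b), such that for all admissible stepsizes some periodic schedule started from $p=0$ gives unbounded prices.

*Proof.* All constants in this proof are absolute. An example for one value of $\varepsilon$ serves for all larger values. By increasing $C$, we may therefore assume that $\varepsilon$ is below any given positive constant and that $G$ has at least four nodes. Here $w_i$ is the degree of $i$, and we write $\rho=\rho(G)$.

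*The costs.* At each node of degree at least three, divide the incident arcs into groups of three, four or five. For each arc whose ends both have degree two, form another group from this arc and the two arcs adjacent to it. An arc shares a group with at most eight others. We can therefore color the arcs with nine colors so that the colors within each group are distinct. For an arc of color $s$, put
$$W_{ij}=I+\varepsilon R_{ij},\qquad R_{ij}=\begin{pmatrix}\cos(2\pi s/9)&\sin(2\pi s/9)\\ \sin(2\pi s/9)&-\cos(2\pi s/9)\end{pmatrix}.$$
The eigenvalues of $W_{ij}$ are $1\pm\varepsilon$.

Let $X_0,X_1,\dots$ be the simple random walk on all of $N$. For an orthonormal pair $\theta,\theta^\perp$, let $V(i)$ be the variance of $\theta^\perp\cdot R_{ij}\theta$ when $j$ is a uniformly chosen neighbor of $i$. These numbers are projections of vertices of a regular nonagon on a line. No three vertices are collinear, so their range within each group is bounded below, uniformly in $\theta$.

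It follows that $V(i)$ is bounded below at each node of degree at least three. Likewise, $V(i)+V(j)$ is bounded below for adjacent nodes of degree two. Since $G$ is connected and has at least four nodes, $X_0,X_1,X_2$ contain one of these two configurations with probability at least $1/2$. Thus, for every starting node,
$$E\big(V(X_0)+V(X_1)+V(X_2)\big)\ge c_0>0.\tag{6}$$

*A martingale.* Fix a unit vector $\theta_0$. When $X_t=i$ and $X_{t+1}=j$, let
$$\theta_{t+1}=w_iW_{ij}D_i^{-1}\theta_t .$$
This defines a martingale, and
$$\theta_{t+1}=\theta_t+\varepsilon Y_t\theta_t+O(\varepsilon^2|\theta_t|),\qquad Y_t=R_{ij}-\frac1{w_i}\sum_lR_{il}.$$
In particular $E|\theta_{t+1}|^2\le(1+C_1\varepsilon^2)E|\theta_t|^2$.

The numbers $\theta_0^\perp\cdot Y_t\theta_0$ are martingale differences. By (6),
$$E(\theta_0^\perp\cdot\theta_3)^2\ge c_0\varepsilon^2-O(\varepsilon^3).$$
We also have
$$|\theta_3|-\theta_0\cdot\theta_3\ge\frac{(\theta_0^\perp\cdot\theta_3)^2}{2|\theta_3|},\qquad E(\theta_0\cdot\theta_3)=1.$$
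For small $\varepsilon$ we obtain $E|\theta_3|\ge1+c_1\varepsilon^2$, with $c_1>0$. This bound is uniform in $X_0$ and $\theta_0$, so it can be iterated. For $n=3\lceil8/(c_1\varepsilon^2)\rceil$ and every starting node,
$$E|\theta_n|\ge9,\qquad E|\theta_n|^2\le C_2.\tag{7}$$

*The destination.* Let $h\ge0$ satisfy $h_d=0$, $\sum_jw_{ij}h_j=\rho w_ih_i$ on $N'$, and $\sum_iw_ih_i^2=1$. Let $\mathbf E$ denote integration when $X_0$ has the stationary measure $(w_i)$. Put $Z=h_{X_n}$ if $X_0,\dots,X_n$ avoid $d$, and $Z=0$ otherwise. Then $\mathbf EZ^2\le1$ and $\mathbf E(h_{X_0}Z)=\rho^n$, so
$$\mathbf E(Z-h_{X_0})^2\le2n(1-\rho).$$
By (7) and the Cauchy–Schwarz inequality, if $C$ is large enough,
$$\mathbf E\big(h_{X_0}Z|\theta_n|\big)\ge9-\sqrt{2C_2n(1-\rho)}\ge8.$$
One of the four signed coordinate vectors $u$ therefore satisfies
$$\mathbf E\big(h_{X_0}Z\max\{u\cdot\theta_n,0\}\big)\ge2.$$

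Let $\Omega$ be the set of walks of length $n$ in $N'$ for which $u\cdot\theta_n>0$. For each walk, $J_\omega^T\theta_0$ equals $\theta_n$ times the probability of that walk given its origin. With $x_j=h_ju$, the last inequality becomes
$$\sum_iw_ih_i\,\theta_0\cdot(T_\Omega x)_i\ge2.$$
So $T_\Omega$ has norm at least $2$ for the norm $(\sum_iw_i|x_i|^2)^{1/2}$. Its norm for $\|\cdot\|_D$ is at least $2\sqrt{(1-\varepsilon)/(1+\varepsilon)}>1$, and Lemma 4.1 applies.

Q.E.D.

The Rayleigh quotient of a constant vector gives $1-\rho(G)\le w_d/\sum_{i\in N'}w_i$. Thus any fixed $\varepsilon>0$ permits divergence on all sufficiently large networks with unit weights whose destination has bounded degree. This includes grids, the topology used in the experiments of [6].

## 5. EXACTNESS OF THE THRESHOLD

**THEOREM 5.1.** Let $0<\varepsilon\le1/2$ and $1-\varepsilon^2<\rho<1$. There are a weighted network with $\rho(G)\le\rho$, a number $K$ of commodities, and a problem satisfying (a) and (b), with the following properties. The costs are infinitely differentiable, and at most one is nonquadratic. For all admissible stepsizes, some periodic schedule started from $p=0$ does not converge to $p^*$.

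We first build a quadratic network in which (5) amplifies suitable vectors $z_\omega$ exponentially in $n$. Exponentially many different vectors are needed, but each can be named by $O(n)$ bits. One nonlinear arc recovers the vectors from their names, at a loss that is only polynomial in $n$. The amplification can then be repeated indefinitely.

### 5.1. A layered network

Put
$$\delta_0=1-\varepsilon^2,\qquad\lambda_\pm=\frac{1\pm\sqrt{1-\rho^2}}2,\qquad u_\pm^2=\frac{\delta_0}{2\lambda_\pm},\qquad\alpha_\pm=\frac{u_\pm^2+\delta_0}2,$$
with $u_\pm>0$. Since $(2-\varepsilon^2)(1+\varepsilon)^2\le4$ for $\varepsilon\le1/2$, we have
$$\sqrt{1-\rho^2}<\varepsilon\sqrt{2-\varepsilon^2}\le\frac{2\varepsilon}{1+\varepsilon}.$$
Hence $u_\pm$ and $\alpha_\pm$ lie in $[1-\varepsilon,1+\varepsilon]$. Let $\beta_\pm=\sqrt{\varepsilon^2-(\alpha_\pm-1)^2}$. Direct calculation gives
$$\alpha_\pm^2+\beta_\pm^2=u_\pm^2,\qquad\lambda_+\alpha_++\lambda_-\alpha_-=\delta_0,\qquad2\sqrt{\lambda_+u_+\lambda_-u_-}=\sqrt{\rho\delta_0}.\tag{8}$$

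Since $\rho>\delta_0$, we can choose a large integer $L$, a small $\eta>0$, and then a large integer $a$, so that with $\delta=\delta_0+\eta$,
$$\mu=\Big(1-\frac1a\Big)\frac{\sqrt{\rho\delta_0}}{\delta}\cos\frac{\pi}{L+1}>1,\qquad\frac4{\sqrt a}\le\frac{\varepsilon\eta}2.\tag{9}$$
These parameters are now fixed. Asymptotic notation refers to a further integer $n\to\infty$.

*The graph.* Erdős and Sachs [8] proved that for all $\Delta,\ell\ge3$ there is a $\Delta$-regular graph of girth at least $\ell$ with at most $4\Delta^\ell$ vertices. Taking a bipartite double cover and disjoint copies, we obtain an $(L+1)a$-regular bipartite graph $H$ of girth greater than $2n$. We can arrange that each side has between $4^n$ and $e^{O(n)}$ vertices. Decompose $H$ into $(L+1)a$ perfect matchings.

Form levels $0,\dots,L+1$ from copies of the two sides of $H$, taken alternately. Join each pair of consecutive levels by $a$ of the matchings, using every matching once. The projection of this layered graph to $H$ is injective on the arcs at each node. Its girth is therefore greater than $2n$.

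Call the nodes of levels $1,\dots,L$ *inner*. Give a node $i$ of level $l$ a mass $\nu_i$ proportional to $(\lambda_+/\lambda_-)^l$, normalized so that the inner masses sum to $1$. Each inner mass is at most $4^{-n}$. An arc between node $i$ of level $l$ and a node of level $l\pm1$ has weight $\nu_i\lambda_\pm/a$. This formula gives the same value at both ends.

*The matrices.* For each path $\omega$ of length $0,\dots,n$ in the layered graph, introduce a commodity with coordinate vector $\xi_\omega$. We write $\xi_i$ for the path of length zero at $i$. Let $E_i$ be the span of the $\xi_\omega$ for paths with origin $i$. These spaces are mutually orthogonal.

Define unit vectors $v_\omega$ recursively. For paths of length zero, $v_i=\xi_i$. If the path $\omega e$ extends $\omega$ by an arc $e$ going up ($+$) or down ($-$), put
$$v_{\omega e}=(\alpha_\pm v_\omega+\beta_\pm\xi_{\omega e})/u_\pm .$$
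Thus $v_\omega$ is a combination of the vectors $\xi$ of the initial segments of $\omega$.

Fix an arc $e$. By the girth bound, the paths of length at most $n$ that end with $e$, in either direction, have distinct origins. The planes with orthonormal bases $(v_\omega,\xi_{\omega e})$ therefore lie in distinct spaces $E_i$. Let $U_e$ act on each of these planes by
$$\begin{pmatrix}\alpha_\pm&\beta_\pm\\ \beta_\pm&2-\alpha_\pm\end{pmatrix},$$
and as $\delta_0I$ on the orthogonal complement of all of them. The displayed matrix has eigenvalues $1\pm\varepsilon$. So $U_e$ is symmetric, has spectrum in $[1-\varepsilon,1+\varepsilon]$, preserves every $E_i$, and satisfies
$$U_ev_\omega=u_\pm v_{\omega e}.\tag{10}$$
The arc $e$ is quadratic, with matrix equal to its weight times $U_e$.

**LEMMA 5.2.** Let $i$ be an inner node. For an arc $e$ at $i$, write $\lambda_e=\lambda_\pm$ according to its direction from $i$. Then
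$$\Big\|\sum_{e\ni i}\frac{\lambda_e}aU_e-\delta_0I\Big\|\le\frac4{\sqrt a}.$$

*Proof.* The matrix equals $\sum_e(\lambda_e/a)(U_e-\delta_0I)$, and each term has norm at most $1/a$. It suffices to bound its restriction to each space $E_j$. If the distance from $j$ to $i$ is at least $n$, at most one term is nonzero on $E_j$.

Otherwise, let $\omega$ be the path of length less than $n$ from $j$ to $i$. Its last arc, if it has one, contributes at most $1/a$. Every other arc $e$ acts on the plane $(v_\omega,\xi_{\omega e})$, and the vectors $\xi_{\omega e}$ are orthonormal.

By the second identity in (8), the diagonal entries of these terms at $v_\omega$ sum to at most $1/a$ in absolute value. Their other diagonal entries form a matrix of norm at most $1/a$. Their off-diagonal entries form a matrix of norm at most $(\sum_e\lambda_e^2/a^2)^{1/2}\le1/\sqrt a$. The total is at most $3/a+1/\sqrt a$.

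Q.E.D.

### 5.2. The complete network

Let $\Omega$ be the set of paths of length $n$ through inner nodes. It has $e^{O(n)}$ elements. Give them distinct nonzero binary names $\sigma(\omega)\in\{0,1\}^m$, with $m=O(n)$.

Add $m$ commodities with coordinate vectors $e_1,\dots,e_m$, on which every $U_e$ acts as $\delta_0I$. We identify $\sigma(\omega)$ with $\sum_r\sigma_r(\omega)e_r$. Put $\tau=n^{-2}$.

Take $m$ copies of the layered graph, all with the same matrices. Identify all nodes of levels $0$ and $L+1$ with $d$, and add one node $g$. The inner node $i$ of copy $r$ receives two further quadratic arcs:

- an arc to $g$, with weight $\tau\nu_i$ and matrix $\tau\nu_iB_{ir}$, where $B_{ir}=I+\varepsilon(e_r\xi_i^T+\xi_ie_r^T)$;
- an arc to $d$, with weight $\eta\nu_i$ and matrix chosen so that $D_i=\delta\nu_iI$.

By Lemma 5.2, the last matrix differs from $\eta\nu_iI$ by at most $\nu_i(4/\sqrt a+2\tau)$ in norm. By (9), it satisfies (a) for large $n$. We merge parallel arcs to $d$ by adding their weights and their matrices, which preserves (a).

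For an arc $e$ joining inner nodes $i$ and $j$, we now have $J_{ij}=\lambda_eU_e/(a\delta)$. If $\omega\in\Omega$ has origin $i$, then (10) gives
$$J_\omega^T\xi_i=\Big(\prod_{\text{steps of }\omega}\frac{\lambda_\pm u_\pm}{a\delta}\Big)v_\omega .\tag{11}$$

From a given origin, at least $(a-1)^n$ paths follow any given sequence of adjacent inner levels. Consider the $L\times L$ tridiagonal matrix with zero diagonal and off-diagonal entries $(1-1/a)\lambda_\pm u_\pm/\delta$. By (8), it has a positive eigenvector with eigenvalue $\mu$. Hence, for some $c>0$ independent of $n$,
$$\Gamma=\sum_{i\text{ inner}}\nu_i\sum_{\omega\in\Omega\text{ from }i}|J_\omega^T\xi_i|\ge c\mu^n .$$
Put $S=\varepsilon\tau^2\Gamma/\delta$. This number grows exponentially with $n$.

It remains to define the arc $(g,d)$, which has weight $1$. Fix a smooth function $\psi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Put
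$$\chi(x)=\sum_{\omega\in\Omega}\psi\Big(\frac{|x-S\sigma(\omega)|}{S}\Big)\,v_\omega\cdot\big(x-S\sigma(\omega)\big),$$
$$\Phi_{gd}(x)=\frac12x\cdot\Big(I-\tau\sum_{i,r}\nu_iB_{ir}\Big)x-\chi(x).$$
The terms of $\chi$ vanish outside disjoint open balls of radius $S/2$, and they vanish near the origin. Therefore $|\nabla\chi|=O(1)$ and $\|\nabla^2\chi\|=O(1/S)$, with constants independent of the dimension. Since $\tau m\to0$, this arc satisfies (a) for large $n$. Moreover,
$$\nabla\chi(x)=v_\omega\quad\text{whenever }|x-S\sigma(\omega)|\le S/4.\tag{12}$$

### 5.3. Proof of Theorem 5.1

*The Jacobi radius.* On the inner nodes of one copy, the matrix $(w_{ij}/\nu_i)$ has a positive eigenvector depending only on the level. Its eigenvalue is $\rho\cos(\pi/(L+1))$. For real numbers $z_i$, we deduce
$$2\sum_{\text{arcs not at }d}w_{ij}z_iz_j\le\Big(\rho\cos\frac\pi{L+1}+\tau\Big)\sum_{i,r}\nu_iz_{ir}^2+\tau mz_g^2 .$$
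Since $w_i\ge\nu_i$ and $w_g\ge1$, we have $\rho(G)\le\rho$ for large $n$.

*A reduction.* Consider the quadratic problem obtained by deleting $\chi$. If it satisfies the hypothesis of Lemma 4.1, the theorem follows. We may therefore assume that, within each copy,
$$\|T_{\Omega'}\|\le1\quad\text{for every }\Omega'\subset\Omega,\tag{13}$$
for the norm $(\sum_i\nu_i|x_i|^2)^{1/2}$, which is proportional there to $\|\cdot\|_D$.

Define
$$y_r(x)=\tau\sum_i\nu_iB_{ir}x_{ir},\qquad P=\Big\{x:\ |y_r(x)-Se_r|\le\frac S{8m},\ r=1,\dots,m\Big\}.$$
The set $P$ is closed and does not contain $0$. We construct a cycle that keeps the error in $P$, and then choose $b$ so that $p^*\in P$.

*The cycle.* Let $x\in P$ be the error at the start of the cycle. After the reset, run $g$ once for each $\omega\in\Omega$. It reads the initial values from each copy $r$ with $\sigma_r(\omega)=1$, and the reset values from the other copies. The ideal result is the unique solution $\zeta_\omega$ of
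$$\zeta-\nabla\chi(\zeta)=\sum_r\sigma_r(\omega)y_r(x).$$
By (12), and since $S/8+1\le S/4$ for large $n$, this solution is
$$\zeta_\omega=v_\omega+\sum_r\sigma_r(\omega)y_r(x).\tag{14}$$

Write $i(\omega)$ and $j(\omega)$ for the first and last nodes of $\omega$. In each copy $r$, run $j(\omega)$, reading $\zeta_\omega$ from $g$ and zero from the other neighbors. The result is $z_\omega=(\tau/\delta)B_{j(\omega)r}\zeta_\omega$. Finally, evaluate (5) in each copy. The ideal map of this cycle satisfies
$$y_r(\Psi(x))=\frac{\tau^2}\delta\sum_{\omega\in\Omega}\nu_{i(\omega)}B_{i(\omega)r}J_\omega B_{j(\omega)r}\zeta_\omega .\tag{15}$$

Consider first the contribution of the terms $v_\omega$ in (14). Since $v_\omega\in E_{i(\omega)}$ and $j(\omega)\ne i(\omega)$, we have $B_{j(\omega)r}v_\omega=v_\omega$. Put
$$Z_i=\sum_{\omega\in\Omega\text{ from }i}J_\omega v_\omega\in E_i.$$
By (11), $\sum_i\nu_i\,\xi_i\cdot Z_i=\Gamma$. These terms therefore contribute
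$$Se_r+\frac{\tau^2}\delta\sum_i\nu_iZ_i$$
to (15). The vectors $Z_i$ are mutually orthogonal, and $|Z_i|\le((1+\varepsilon)/\delta)^n\le2^n$. Since $\nu_i\le4^{-n}$, we have $|\sum_i\nu_iZ_i|\le1$.

For the contribution of $y_s(x)$, apply (13) to the set $\Omega'=\{\omega:\sigma_s(\omega)=1\}$ and the vector $(B_{jr}y_s(x))_j$. Its norm is at most
$$\frac{\tau^2(1+\varepsilon)^2}\delta|y_s(x)|\le6\tau^2S.$$
Summing over $s$, we obtain, uniformly on $P$,
$$|y_r(\Psi(x))-Se_r|\le\frac{\tau^2}\delta+6m\tau^2S=o(S/m).\tag{16}$$
The set $\Psi(P)$ is bounded, because $\Psi(x)$ depends continuously on the vectors $y_r(x)$ and on nothing else.

*The traffic inputs.* Let $b_g=0$ and $b_{ir}=\bar b\,\nu_ie_r$, where $\bar b>0$ is chosen below. Write $J$ for the block matrix $(J_{ij})$ on the inner nodes of one copy. The equation $\nabla Q(p^*)=b$ in (2) reads
$$\delta\big((I-J)p^*_{\cdot r}\big)_i=\bar b\,e_r+\tau B_{ir}p_g^*,\qquad p_g^*-\nabla\chi(p_g^*)=\sum_ry_r(p^*).\tag{17}$$
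The arcs to $d$ show that $\delta(I-J)\ge(1-\varepsilon)\eta I$ for the scalar product weighted by $\nu$. Its inverse thus has norm $O(1)$.

On multiples of $e_r$, $J$ acts as a nonnegative scalar matrix with row sums at most $\delta_0/\delta$. The term $\bar b\,e_r$ in (17) therefore contributes $\bar b\,s_ie_r$ to $p^*_{ir}$, where $1/\delta\le s_i\le1/\eta$. Choose $\bar b$ so that $\tau\bar b\sum_i\nu_is_i=S$. The contribution of this term to $y_r(p^*)$ is then
$$Se_r+\varepsilon\tau\bar b\sum_i\nu_is_i\xi_i=Se_r+O(2^{-n}S).$$

The term $\tau B_{ir}p_g^*$ contributes $O(\tau^2|p_g^*|)$ to $y_r(p^*)$. The last equation of (17) now gives
$$|p_g^*|\le O(1)+2mS+O(m\tau^2|p_g^*|),$$
so that $|p_g^*|=O(mS)$. Hence $y_r(p^*)=Se_r+o(S/m)$, and $p^*\in P$ for large $n$.

*The schedule.* Fix $n$ so large that all the preceding statements hold and the right side of (16) is at most $S/(16m)$. The problem is now fixed, independently of the stepsizes. Let $P'$ be the intersection of $P$ with a closed ball containing $p^*$ and a neighborhood of the closure of $\Psi(P)$.

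For any admissible stepsizes, $\Psi_M\to\Psi$ uniformly on $P'$. By (16), $\Psi_M(P')\subset P'$ for large $M$. Starting from $x(0)=p^*$, the error belongs to $P'$ at the end of every cycle. It cannot converge to $0$.

Q.E.D.

## 6. CONCLUSIONS

The single commodity theorem of [6] holds on every network. With several commodities and $0<\varepsilon\le1/2$, suitable stepsizes guarantee totally asynchronous convergence when $\varepsilon^2<1-\rho$. Apart from the case of equality, no weaker condition on $\varepsilon$ and $\rho$ suffices for admissible stepsizes. On every network with unit weights, two commodities with quadratic costs reach this limit up to an absolute factor.

The constant in Theorem 4.2 is very large, and the examples of Theorem 5.1 use many commodities. We have not determined the best constant for two commodities. Nor have we determined the threshold when each processor must read the prices of its neighbors in the order in which they were produced.
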